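# Static Equivalence and Sharp Percentile Guarantees for Pessimism-Modulated Dynamics Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning (RL) must judge a policy without knowing the dynamics. Guo, Shao and Geng do so through a game that draws $N$ transition candidates from a belief at every step and follows the $k$th worst. Their equivalence theorem identifies this game with an MDP built from a reweighted belief, and they interpret its value as a soft percentile. The theorem does not locate that value among the returns of a model that is drawn once and then kept.

We do this for beliefs that are independent across state-action pairs. First, the game value is exactly the mean true return under a belief with one additional determinant weight. Second, we determine, up to absolute constants, the worst-case probability that the game overstates the normalized true return by more than $\epsilon$. Capped at one, it is
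$$
\frac RN\log\frac1\epsilon\quad(k=1),\qquad\qquad \frac kN\,R^{1/k}\Big(\frac H\epsilon\Big)^{1-1/k}\quad(k\ge2).
$$
Here $H$ is the effective horizon and $R\le H$ bounds the expected visits to an uncertain pair. The numbers of states and actions do not appear. Both rates follow from one formula for general rank reweightings, which requires no convexity.

## 1 Introduction

When experiments are expensive or unsafe, a policy has to be chosen from logged data. The data leave the dynamics uncertain, so a predicted return is useful only if it is unlikely to exceed the real one by much.

Given a posterior over models, the percentile criterion makes this requirement precise. Optimizing it is NP-hard [2], and one optimizes a tractable lower bound instead. Robust MDPs obtain confidence $1-\delta$ by assigning failure probability $\delta/(|\mathcal S||\mathcal A|)$ to each transition [3]. The quantile Bellman operator of Lobo et al. [4] uses the level $\delta/|\mathcal S|$. Both rely on a union bound, so both become more conservative as the state space grows.

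Guo, Shao and Geng [1] proposed a softer operator, the expected $k$th minimum over $N$ sampled transitions. Their central result [1, Theorem 2] shows that it amounts to reweighting the belief, with a weight that peaks at the $\frac{k-1}{N-1}$ quantile. They call the outcome the Pessimism-Modulated Dynamics Belief (PMDB). That quantile describes a single transition, which the game redraws at every visit. The real system has many uncertain transitions and keeps each of them fixed.

We strengthen the equivalence theorem so that it describes the real system.

- The equivalence extends to a model drawn once, and to beliefs with atoms (Theorem 1).
- Every rank reweighting satisfies a percentile bound that is independent of the size of the MDP (Theorem 2). Under a regularity condition the bound is tight (Theorem 3).
- For PMDB this gives the worst-case percentile in all five parameters $N,k,H,R,\epsilon$ (Theorem 4). The dependence on $1/\epsilon$ is logarithmic for $k=1$ and polynomial for every $k\ge2$.

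There are two obstacles. For $1<k<N$ the operator is neither concave nor convex. Also, trajectories meet the uncertain transitions in different orders, so no common filtration is available for a martingale argument. We address the first through the odds of the rank distribution and the second through a tournament argument. All proofs are in Appendix A.

## 2 Preliminaries

**Markov Decision Process (MDP).** The state and action spaces are finite, and $x=(s,a)$ denotes a pair. The initial distribution is $\rho_0$, the discount is $\gamma\in[\frac12,1)$, and $H=1/(1-\gamma)$. Rewards $r(x)$ are scaled to $[0,1-\gamma]$, so all values lie in $[0,1]$.

A model $T$ consists of one row $T_x$, a probability vector on $\mathcal S$, for each pair. For a stationary policy $\pi$, we write $J(\pi,T)$ for the expected discounted return and $P_T$ for the state transition matrix.

**Offline RL with a dynamics belief.** The data are summarized by a belief $\mathbb P=\prod_x\mathbb P^x$, from which the true model is drawn once. The factors are arbitrary. Posteriors from independent Dirichlet priors are the standard example.

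**PMDB.** The $(N,k)$ game of [1] evaluates $\pi$ by
$$
Q(x)=r(x)+\gamma\,\sigma(T_xV),\qquad V(s)=\sum_a\pi(a|s)Q(s,a),\qquad J(\pi)=\rho_0V, \tag{1}
$$
where $\sigma(X)$ is the expected $k$th minimum of $N$ independent copies of $X$. Let $F_x$ be the distribution function of $T_xV$. When $F_x$ has a density, [1, Theorem 2] gives $J(\pi)=J(\pi,\widetilde T)$. Here $\widetilde T_x$ is the mean of $\mathbb P^x$ after reweighting by $F_x^{k-1}(1-F_x)^{N-k}$.

## 3 The Percentile of a Pessimism-Modulated Belief

### 3.1 Formulation

**Rank game.** Let $U$ be a random variable in $(0,1)$, called the rank, with distribution function $B$. For a bounded $X$ with distribution function $F$, define
$$
\sigma(X)=\mathbb E\,F^{-1}(U),\qquad F^{-1}(u)=\inf\{t:F(t)\ge u\}.
$$
This is a distortion functional [10]. It is monotone and positively homogeneous, and it commutes with adding constants. Hence (1) is the fixed-point equation of a $\gamma$-contraction, and its solution lies in $[0,1]$. The $(N,k)$ game is the case $U\sim\mathrm{Beta}(k,N-k+1)$, where $B(p)=\Pr(\mathrm{Bin}(N,p)\ge k)$.

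**Revisit bound.** A pair is *uncertain* if $\mathbb P^x$ is not a point mass. A number $R\in[1,H]$ is a *revisit bound* if, for almost every $T$ and every uncertain $x$,
$$
\sum_{t\ge0}\gamma^t\Pr\nolimits_{\pi,T}(x_t=x\mid x_0=x)\le R .
$$
The choice $R=H$ is always valid. If no uncertain pair can be visited twice, $R=1$ is valid.

**Worst-case percentile.** Throughout, $0<\epsilon\le1/9$. For fixed $B,H,R,\epsilon$, let
$$
\delta^*=\sup\ \mathbb P\big(J(\pi,T)<J(\pi)-\epsilon\big).
$$
The supremum runs over all finite MDPs, product beliefs and policies with revisit bound $R$.

### 3.2 Equivalence with a Model Drawn Once

Suppose that $U$ has a density $B'$. Define
$$
w_x(t)=\frac{B(F_x(t))-B(F_x(t-))}{F_x(t)-F_x(t-)}\ \text{ at atoms of }F_x,\qquad w_x(t)=B'(F_x(t))\ \text{ elsewhere}.
$$

**Theorem 1 (Static Equivalence).** *Each $\widetilde{\mathbb P}^x(d\tau)=w_x(\tau V)\,\mathbb P^x(d\tau)$ is a probability measure. Let $\widetilde T_x$ be its mean. Then*
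$$
\widehat{\mathbb P}(dT)=\frac{\det(I-\gamma P_T)}{\det(I-\gamma P_{\widetilde T})}\prod_x\widetilde{\mathbb P}^x(dT_x)
$$
*is a probability measure, and*
$$
J(\pi)=J(\pi,\widetilde T)=\mathbb E_{T\sim\widehat{\mathbb P}}\,J(\pi,T).
$$
*Moreover, suppose that $\pi$ has full support. If a positive function $\phi$ satisfies $\mathbb E[\phi(T)(I-\gamma P_T)^{-1}]/\mathbb E\phi(T)=(I-\gamma P_{\mathbb ET})^{-1}$ for every finitely supported product law, then $\phi$ is a constant multiple of $\det(I-\gamma P_T)$.*

The first equality is [1, Theorem 2], extended to atoms. The second expresses the game value as an average of true returns. Its algebraic ingredient is the determinantal averaging identity of [9].

### 3.3 Sharp Percentile Bounds

We now locate this average within the original belief. Define the odds and the cost of a probability $p$ by
$$
O(p)=\frac{B(p)}{1-B(p)},\qquad c(p)=\log\Big(1+\frac{O(p)}R\Big),
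$$
both with values in $[0,\infty]$. Put
$$
\kappa(\lambda)=\sup_{0<p<1}\frac{-\log(1-p)}{\lambda/H+c(p)},\qquad\qquad \Delta=\kappa(\epsilon)+\kappa(1)\log\frac1\epsilon. \tag{2}
$$

**Theorem 2 (Percentile Guarantee).** *For every rank distribution, $\delta^*\le17\Delta$.*

Call $B$ *regular* if $\log(1-B(p))/\log(1-p)$ is nondecreasing on $(0,1)$. This holds when $-\log(1-U)$ is constant. It also holds when $-\log(1-U)$ has a log-concave density, since its survival function is then log-concave [14].

**Theorem 3 (Tightness).** *For every regular rank distribution, $\delta^*\ge1-e^{-\Delta/24}$. The bound already holds over MDPs with one action and at most two candidates for each row.*

Thus $\delta^*\asymp\min\{1,\Delta\}$ for regular $B$, where $\asymp$ hides only absolute constants. The two terms of $\Delta$ correspond to two ways of failing. In the first, one of many parallel routes is blocked. In the second, a single long route is blocked somewhere. The theorems show that no other structure is worse by more than a constant factor.

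**Theorem 4 (Percentile of PMDB).** *For the $(N,k)$ game with any $1\le k\le N$,*
$$
1-e^{-D/300}\le\delta^*\le300D,\qquad
D=\begin{cases}\dfrac RN\log\dfrac1\epsilon,&k=1,\\[3mm]
\dfrac kN\,R^{1/k}\Big(\dfrac H\epsilon\Big)^{1-1/k},&k\ge2.\end{cases}
$$

For $\delta\le1/2$, the number of candidates necessary and sufficient for $\delta^*\le\delta$ is therefore of order $R\log(1/\epsilon)/\delta$ when $k=1$. It is of order $\sqrt{RH/\epsilon}/\delta$ when $k=2$.

**Remark 1 (Special Cases).** Let $\beta\le1/2$. The choice $U\equiv\beta$ gives the quantile operator of [4], up to the convention at atoms, and $\delta^*\asymp\min\{1,\beta H/\epsilon\}$. Taking $U$ uniform on $(0,\beta)$ gives nested conditional value at risk (CVaR) [6], and $\delta^*\asymp\min\{1,\beta R\log(1/\epsilon)\}$.

**Remark 2 (The Peak of the Weight Is Not the Percentile).** The experiments of [1] use $N=10$, $k=2$ and $\gamma=0.99$, so the weight peaks at the $1/9$ quantile. Apply these values to the instance of Lemma 4 with $R=1$, $n=60$ and $p=0.01$. Then $J(\pi)>0.42$. As the number of chains grows, the true return converges in probability to $0.99^{120}<0.30$. The game thus overstates the return by $0.12$ with probability arbitrarily close to one.

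**Remark 3 (Independence Is Needed).** Draw $I$ uniformly from $\{1,\dots,m\}$. Let the initial state lead to $s_I$, let $s_I$ lead to an absorbing state of value $0$, and let every other $s_i$ lead to one of value $1$. There are no other rewards. Every model has return $0$, while the game built from the marginals has value $\gamma^2(1-B(1/m))\to\gamma^2$. Hence no size-independent guarantee holds for arbitrary dependent beliefs.

## 4 Policy Optimization with a Percentile Guarantee

A policy computed from the belief does not depend on the draw of $T$. The bounds above therefore apply to it without a union bound over policies.

**Theorem 5 (Certified Policy Optimization).** *Let $R$ be a revisit bound for all policies, let $k=1$, and let $N\ge300R\log(1/\epsilon)/\delta$.*

1. *Any policy $\pi$ computed from the belief satisfies $J(\pi,T)\ge J(\pi)-\epsilon$ with probability at least $1-\delta$.*
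2. *Suppose that each $\mathbb P^x$ is Dirichlet with parameters summing to $n_x$. Let $d^\pi_x$ be the expected discounted number of visits to $x$ in $\bar T=\mathbb ET$. If $\hat\pi$ maximizes $J$, then with probability at least $1-\delta$,*
$$
J(\hat\pi,T)\ge\sup_\pi\Big\{J(\pi,\bar T)-\sum_xd_x^\pi\sqrt{\frac{\log N}{2(n_x+1)}}\Big\}-\epsilon .
$$

The iterates of [1, Theorem 5] improve $J$ monotonically. By part 1, they improve a valid lower bound on the $\delta$-percentile of the true return. In part 2, the smallest admissible $N$ gives a confidence factor of order $\sqrt{\log(R\log(1/\epsilon)/\delta)}$. The corresponding factor in [4] is $\sqrt{\log(|\mathcal S|/\delta)}$.

## 5 Related Works

**Percentile criterion.** The criterion is due to Delage and Mannor [2], and robust approximations are developed in [3]. The closest guarantee we know is that of Lobo et al. [4]. At level $\delta/|\mathcal S|$, it holds at all states simultaneously, with no slack and no independence assumption. We assume independence, allow slack $\epsilon$, and bound the return from $\rho_0$, which is the quantity the criterion concerns. In exchange, $|\mathcal S|$ disappears and the bound is tight.

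**Pessimism through beliefs.** Lin et al. [5] extend PMDB to combinations of order statistics. Their pessimism theorem bounds an expected gap, assuming that the true model is among the sampled candidates with high probability. We make no such assumption. Nested posterior risk is also studied in [6, 7]. Benyamine et al. [8] examine which risk measures of the return admit dynamic programming.

**Techniques.** Identity (5) below is the usual simulation lemma [15]. Charging losses to earlier gains is in the spirit of Lenglart's domination inequality [13]. That inequality needs a filtration, which Lemma 3 replaces.

## 6 Discussion

We extended the PMDB equivalence to a model drawn once and determined the percentile that the game certifies in the worst case. The plain minimum needs only logarithmically many candidates in $1/\epsilon$. Every higher order statistic needs polynomially many, because it underweights rare bad transitions.

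The guarantees are Bayesian, and the constants are not optimized. Tightness is proved only for regular ranks. Neural ensembles share parameters across states and are not covered. By Remark 3, a guarantee for them must restrict that dependence.

## Appendix A: Theorem Proofs

We begin with four lemmas. Write
$$
z^\pm=\max\{\pm z,0\},\qquad \ell(z)=\min\{1,Rz^-\},\qquad L=\log(1/\epsilon)>2.
$$
Note that $\kappa(\lambda)>0$, because $B(p)<1$ for small $p$.

### A.1 Preliminaries

The first lemma bounds the loss from one row by its median gain.

**Lemma 1 (Single Row).** *Assume $\kappa(1)\le1/2$, and put $\eta=7\cdot2^{-1/\kappa(1)}$. Let $Z$ be bounded, with distribution function $F$ and $\sigma(Z)=0$. Let $\mu=(F^{-1}(1/2))^+$. For every $u\ge0$ and every $\lambda>0$ with $\kappa(\lambda)\le1$,*
$$
\mathbb E\min\{1,u\ell(Z)\}\le\kappa(\lambda)\Big[\frac\lambda H\min\{1,u\}+\log(1+u\mu)\Big]+2\eta u\,\mathbb EZ^+ .
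$$

*Proof.* We may assume $u>0$.

**Step 1: ranks above the median.** For $0<v\le1/2$, definition (2) at $p=1-v$ and the bound $H\ge2$ give
$$
1+O(1-v)/R\ge e^{-1/2}v^{-1/\kappa(1)}\ge2 .
$$
Since $1-B\le1/O$, it follows that
$$
R\,(1-B(1-v))\le2\sqrt e\,v^{1/\kappa(1)}\le\eta v.
$$
This also holds at $v=0$. As $1-F(t)\le1/2$ for $t\ge\mu$, we obtain
$$
\zeta:=\int_\mu^\infty\big(1-B(F(t))\big)\,dt\le\frac\eta R\,\mathbb EZ^+. \tag{3}
$$

**Step 2: integrated odds.** The variable $F^{-1}(U)$ has distribution function $B\circ F$ and mean zero. Hence
$$
\int_0^\infty B(F(-t))\,dt=\int_0^\infty\big(1-B(F(t))\big)\,dt .
$$
Put $\omega=B(F(-\zeta))$. The right side is at most $(1-\omega)\mu+\zeta$. The interval $[0,\zeta]$ contributes at least $\omega\zeta$ to the left side. Therefore
$$
\int_\zeta^\infty B(F(-t))\,dt\le(1-\omega)(\mu+\zeta).
$$
For $t\ge\zeta$ we have $1-B(F(-t))\ge1-\omega$. If $\omega<1$, this gives
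$$
\int_\zeta^\infty O(F(-t))\,dt\le\mu+\zeta. \tag{4}
$$
If $\omega=1$, then $B(F(-t))=0$ for almost every $t>\zeta$, and (4) again holds.

**Step 3: the loss.** Put $p_t=F(-\zeta-t/(uR))$. From
$$
\min\{1,u\ell(Z)\}\le uR\zeta+\min\{1,\,u,\,uR(Z^--\zeta)^+\}
$$
we get
$$
\mathbb E\min\{1,u\ell(Z)\}\le uR\zeta+\int_0^{\min\{1,u\}}p_t\,dt .
$$
By (2), $p_t\le\kappa(\lambda)(\lambda/H+c(p_t))$. By Jensen's inequality and (4),
$$
\int_0^1c(p_t)\,dt\le\log\big(1+u(\mu+\zeta)\big)\le\log(1+u\mu)+u\zeta .
$$
The terms containing $\zeta$ total at most $2uR\zeta$, and (3) completes the proof. ∎

**The stopped path.** Let $Q,V$ solve (1), and define
$$
Z_x=\gamma\big(T_xV-\sigma(T_xV)\big)\in[-1,1].
$$
Here $V$ and $\sigma(T_xV)$ are deterministic. Thus $Z_x$ depends only on $T_x$, and $\sigma(Z_x)=0$. Also, $Z_x=0$ almost surely unless $x$ is uncertain.

Fix $T$ and run the chain $x_0,x_1,\dots$ under $\rho_0,\pi,T$. Give it an independent lifetime $M$ with $\mathbf P(M>t)=\gamma^t$ for integers $t\ge0$. Bold $\mathbf P$ and $\mathbf E$ refer to this experiment. If $Q_T,V_T$ are the values of $\pi$ in $T$, then
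$$
Q_T(x)-Q(x)=Z_x+\gamma T_x(V_T-V).
$$
Unrolling this equation gives
$$
J(\pi,T)-J(\pi)=\mathbf E\sum_{t<M}Z_{x_t}. \tag{5}
$$

Cut the trajectory at the first $t<M$ at which one of the following occurs:

- (i) $x_t$ is *fatal*, meaning that $RZ_{x_t}<-1$;
- (ii) the sum of $Z_y^+$ over the distinct pairs $y\in\{x_0,\dots,x_t\}$ is at least $2$.

The *path* is $x_0,\dots,x_t$ if there is a cut, and $x_0,\dots,x_{M-1}$ otherwise. Let $\Gamma\le3$ be the sum of $Z_y^+$ over its distinct pairs. Define
$$
h_x=\mathbf P(x\text{ is on the path}),\qquad b_x=h_xZ_x^+,\qquad G=\sum_xb_x=\mathbf E\Gamma .
$$
For $y\ne x$, let $h_{y\prec x}$ be the probability that the path reaches $y$ with no earlier visit to $x$. Put
$$
G_x=\sum_{y\ne x}h_{y\prec x}Z_y^+ .
$$
Clearly $G_x\le G\le3$ and $\sum_xh_x\le\mathbf EM=H$.

**Lemma 2 (Gains and Losses).** *Neither $h_x$ nor $G_x$ depends on the row $T_x$. For almost every $T$,*
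$$
J(\pi,T)-J(\pi)\ge\frac G2-\sum_xh_x\ell(Z_x).
$$

*Proof.* Both $h_x$ and $G_x$ are determined by the evolution up to the first arrival at $x$. Before that arrival, the transitions and the cutting rule use only other rows.

For the inequality, split the sum in (5) at the cut and apply the Markov property.

- At a cut of type (i) at time $t$, the terms from $t$ onward have conditional mean $Q_T(x_t)-Q(x_t)\ge-1=-\ell(Z_{x_t})$.
- At a cut of type (ii), the terms after $t$ have conditional mean $\gamma T_{x_t}(V_T-V)\ge-1$. Such a cut has probability at most $G/2$, since it forces $\Gamma\ge2$.

The two types are exclusive, because type (ii) requires $Z_{x_t}>0$.

The remaining terms are the visits of the path to nonfatal pairs. The expected number of visits to an uncertain pair $x$ lies between $h_x$ and $Rh_x$. These terms therefore contribute at least $G-\sum_{x\text{ nonfatal}}h_x\ell(Z_x)$. Adding the three contributions proves the claim. ∎

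**Lemma 3 (Ordering and Bottlenecks).** *Fix $T$. Put $g_x=\epsilon+G_x/2$ and $\mathcal N=\{x:g_x<G/4\}$. Then*
$$
\sum_x\log\Big(1+\frac{b_x}{g_x}\Big)\le4L,\qquad\sum_{x\notin\mathcal N}\log\Big(1+\frac{b_x}{g_x}\Big)\le4,\qquad|\mathcal N|\le4HL .
$$

*Proof.* All three claims are trivial if $G=0$, so assume $G>0$.

**First inequality.** Only pairs with $b_x>0$ matter. For two such pairs put $\theta_{yx}=h_{y\prec x}/h_y$. The sum $h_{y\prec x}+h_{x\prec y}$ is the probability that the path meets $x$ or $y$. It is at least $\max\{h_x,h_y\}$, so $\theta_{yx}+\theta_{xy}\ge1$. For every nonempty set $A$ of such pairs, it follows that
$$
\sum_{x\in A}b_x\sum_{y\in A\setminus\{x\}}\Big(\theta_{yx}-\frac12\Big)b_y\ge0 .
$$
Hence some $x\in A$ satisfies $G_x\ge\frac12\sum_{y\in A\setminus\{x\}}b_y$. Place that pair last, remove it, and repeat.

This orders the pairs so that $G_x\ge S_x/2$, where $S_x$ is the sum of $b_y$ over the predecessors of $x$. Therefore
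$$
1+\frac{b_x}{g_x}\le1+\frac{4b_x}{4\epsilon+S_x}\le\Big(\frac{4\epsilon+S_x+b_x}{4\epsilon+S_x}\Big)^4 .
$$
The product telescopes to $(1+G/(4\epsilon))^4$, which is at most $\epsilon^{-4}$.

**Second inequality.** The sum is at most $\sum_{x\notin\mathcal N}b_x/g_x\le4$.

**Third inequality.** Suppose that $\mathcal N$ is nonempty. Then $G>4\epsilon$, and each $x\in\mathcal N$ satisfies
$$
G/2<G-G_x\le\mathbf E\big[\Gamma\,\mathbf 1\{x\text{ is on the path}\}\big].
$$
Sum over $\mathcal N$ and put $j=\lceil HL\rceil$, so that $\gamma^j\le\epsilon<G/4$. This gives
$$
|\mathcal N|\,\frac G2\le\mathbf E[\Gamma M]\le jG+3\,\mathbf E(M-j)^+=jG+3H\gamma^j\le\Big(j+\frac{3H}4\Big)G .
$$
Thus $|\mathcal N|\le2HL+2+3H/2\le4HL$. ∎

**The hard instance.** There is one action. Two absorbing states, a goal and a sink, have values $1$ and $0$. All other rewards are zero. There are $m$ disjoint chains of $n$ states, each leading to the goal, and $\rho_0$ is uniform on their first states. Independently, the row of each chain state is

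- a *pass* with probability $1-p$, which moves one step forward;
- a *trap* with probability $p$, which stays in place with probability $q=(1-1/R)/\gamma$ and otherwise moves to the sink.

Since $1\le R\le H$, we have $q\in[0,1]$. Since $1/(1-\gamma q)=R$, the instance has revisit bound $R$.

**Lemma 4 (Trap Chains).** *If $B(p)<1$, then $J(\pi)=\gamma^ne^{-nc(p)}$. With probability $1-(1-p)^{mn}$, the true return is at most $\gamma^n(1-1/m)$.*

*Proof.* Number the states of a chain $1,\dots,n$, and let $n+1$ be the goal. Put $V_i=(\gamma e^{-c(p)})^{n+1-i}$. Then $qV_i\le V_{i+1}$, so (1) reads
$$
V_i=\gamma\big[B(p)\,qV_i+(1-B(p))V_{i+1}\big].
$$
This equation holds, because
$$
\frac{1-B(p)}{1-\gamma qB(p)}=\frac1{1+O(p)/R}=e^{-c(p)}.
$$
In a fixed model, a chain has value $\gamma^n$ if it contains no trap and $0$ otherwise. This gives the second claim. ∎

### A.2 Proofs for Section 3

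**Proof of Theorem 1.** Fix $x$, and put $X=T_xV$ and $F=F_x$. Let $W$ be independent of $X$ and uniform on $(0,1)$. The variable
$$
\xi=F(X-)+W\big(F(X)-F(X-)\big)
$$
is uniform, and $X=F^{-1}(\xi)$ almost surely [11]. Since $\mathbb E[B'(\xi)\mid X]=w_x(X)$, we obtain
$$
\mathbb E\,w_x(X)=1,\qquad\mathbb E[w_x(X)X]=\int_0^1F^{-1}(u)B'(u)\,du=\sigma(X).
$$
Thus $\widetilde T_xV=\sigma(T_xV)$. Consequently $V$ solves the Bellman equation of $\widetilde T$, and $J(\pi)=J(\pi,\widetilde T)$.

Let $A_T=I-\gamma P_T$. Its determinant is positive, since $\det(I-tP_T)\ne0$ for $t\in[0,\gamma]$. Under any product law, the rows of $A_T$ are independent. The determinant and each entry of the adjugate are affine in every row, so they commute with expectation. Hence
$$
\mathbb E\det A_T=\det A_{\mathbb ET},\qquad\mathbb E\big[\det(A_T)A_T^{-1}\big]=\det(A_{\mathbb ET})A_{\mathbb ET}^{-1}. \tag{6}
$$
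Apply (6) to $\prod_x\widetilde{\mathbb P}^x$. The first identity shows that $\widehat{\mathbb P}$ is a probability measure. The second gives $\mathbb E_{\widehat{\mathbb P}}J(\pi,T)=J(\pi,\widetilde T)$, because the return is linear in $A_T^{-1}$.

For uniqueness, let $T$ and $T'$ differ in exactly one row. The uniform law on $\{T,T'\}$ is a product law. Full support of $\pi$ gives $A_T^{-1}\ne A_{T'}^{-1}$, so a convex combination of these matrices determines its weights. Comparing with (6) yields $\phi(T)/\phi(T')=\det A_T/\det A_{T'}$. Any two models are connected by single-row changes, which proves the claim. ∎

**Proof of Theorem 2.** We may assume $\Delta\le1/17$. Then Lemma 1 applies with both $\lambda=\epsilon$ and $\lambda=1$.

By Lemma 2, the event $J(\pi,T)<J(\pi)-\epsilon$ implies $\sum_xh_x\ell(Z_x)>\epsilon+G/2$. Since $g_x\le\epsilon+G/2$, its probability is at most
$$
\sum_x\mathbb E\min\{1,h_x\ell(Z_x)/g_x\}. \tag{7}
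$$

In the term for $x$, condition on all other rows. By Lemma 2 this fixes $h_x$ and $g_x$. By independence it leaves the law of $Z_x$ unchanged. For $z\ge0$, define
$$
\psi_x(z)=\min\Big\{\kappa(\epsilon)\Big[\frac{h_x}H+\log\Big(1+\frac{h_xz}{g_x}\Big)\Big],\ \ \kappa(1)\Big[\frac1H+\log\Big(1+\frac{h_xz}{g_x}\Big)\Big]\Big\}.
$$
Apply Lemma 1 with $u=h_x/g_x\le h_x/\epsilon$ and both values of $\lambda$. The conditional expectation is at most
$$
\psi_x(\mu_x)+\frac{2\eta}\epsilon\,h_x\,\mathbb EZ_x^+,
$$
where $\mu_x$ is the number $\mu$ associated with $Z_x$.

The function $\psi_x$ is nonnegative and nondecreasing, and $\mathbb P(Z_x^+\ge\mu_x)\ge1/2$. So $\psi_x(\mu_x)$ is at most twice the conditional mean of $\psi_x(Z_x^+)$. Also, $\sum_x\mathbb Eh_x\,\mathbb EZ_x^+=\mathbb EG\le3$. Therefore (7) is at most
$$
2\,\mathbb E\sum_x\psi_x(Z_x^+)+\frac{6\eta}\epsilon .
$$

Now fix the whole model $T$. Use the first branch of $\psi_x$ outside $\mathcal N$ and the second branch on $\mathcal N$. Lemma 3 and $\sum_xh_x\le H$ give
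$$
\sum_x\psi_x(Z_x^+)\le5\kappa(\epsilon)+8\kappa(1)L .
$$
Finally, $y=1/\kappa(1)$ satisfies $y\ge17L>34$, so
$$
6\eta/\epsilon=42e^{L-y\log2}\le42e^{-y/2}\le1/y .
$$
The failure probability is thus at most $10\kappa(\epsilon)+16\kappa(1)L+\kappa(1)\le17\Delta$. ∎

**Proof of Theorem 3.** Write $p=1-e^{-z}$, and regard $c$ and $\Lambda=-\log(1-B)$ as functions of $z$. Regularity says that $\Lambda(z)/z$ is nondecreasing. We have
$$
c=\log\big(1+(e^\Lambda-1)/R\big),
$$
which is a convex increasing function of $\Lambda$ vanishing at $0$. Hence $c(z)/z$ is nondecreasing as well.

Let $z_\lambda=\sup\{z:c(z)\le\lambda/H\}\in(0,\infty)$. We claim that
$$
\frac{Hz_\lambda}{2\lambda}\le\kappa(\lambda)\le\frac{Hz_\lambda}\lambda. \tag{8}
$$
The lower bound follows by letting $z\uparrow z_\lambda$ in (2). For the upper bound, values $z\le z_\lambda$ are immediate. If $z>z'>z_\lambda$, then $z/c(z)\le z'/c(z')\le Hz'/\lambda$, and we let $z'\downarrow z_\lambda$.

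We now apply Lemma 4 twice.

**Case 1: one long chain.** Take $m=1$, $n=\lfloor HL/4\rfloor\ge HL/8$, and $z<z_1$. Since $\gamma\ge e^{-2/H}$,
$$
J(\pi)\ge e^{-3n/H}\ge\epsilon^{3/4}>\epsilon .
$$
The true return is $0$ with probability $1-e^{-nz}$. Letting $z\uparrow z_1$ and using (8) gives $\delta^*\ge1-e^{-\kappa(1)L/8}$.

**Case 2: many parallel chains.** Take $m=\lfloor1/(3\epsilon)\rfloor\ge1/(4\epsilon)$, $n=\lfloor H/2\rfloor\ge H/4$, and $z<z_\epsilon$. Then $\gamma^n\ge1/2$ and $J(\pi)\ge\gamma^n(1-\epsilon/2)$. With probability $1-e^{-mnz}$,
$$
J(\pi)-J(\pi,T)\ge\frac12\Big(\frac1m-\frac\epsilon2\Big)>\epsilon .
$$
Letting $z\uparrow z_\epsilon$ gives $\delta^*\ge1-e^{-\kappa(\epsilon)/16}$.

The theorem follows from $\max\{\kappa(1)L/8,\ \kappa(\epsilon)/16\}\ge\Delta/24$. ∎

**Proof of Theorem 4.** The density of $-\log(1-U)$ is proportional to $(1-e^{-z})^{k-1}e^{-(N-k+1)z}$. It is log-concave, so $B$ is regular.

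Fix $\lambda\in(0,1]$ and put $a=R\lambda/H\le1$. At $p=1-e^{-z_\lambda}$,
$$
O(p)=R(e^{\lambda/H}-1)\in[a,2a]. \tag{9}
$$
Hence $a/2\le B(p)\le\binom Nkp^k\le(eNp/k)^k$, and so
$$
z_\lambda\ge p\ge\frac k{2eN}\,a^{1/k}.
$$

For a matching upper bound, suppose that $N\ge4k$. Let $f_j=\binom Njp^j(1-p)^{N-j}$. For $0\le j<k$,
$$
\frac{f_{j+k}}{f_j}=\Big(\frac p{1-p}\Big)^k\prod_{i=1}^k\frac{N-j-i+1}{j+i}\ge\Big(\frac{Nz_\lambda}{4k}\Big)^k .
$$
Since $1-B(p)=\sum_{j<k}f_j$ and $B(p)\ge\sum_{j<k}f_{j+k}$, this gives $O(p)\ge(Nz_\lambda/(4k))^k$. By (9), $z_\lambda\le8ka^{1/k}/N$.

Combining these estimates with (8) yields
$$
\frac1{11}\le\frac{\kappa(\lambda)}{\frac kN R^{1/k}(H/\lambda)^{1-1/k}}\le8,
$$
where only the upper bound needs $N\ge4k$.

In all cases $\Delta\ge D/11$, and Theorem 3 gives the stated lower bound. If $N\ge4k$, then $\Delta\le16D$. Here we use $L\ge1$ for $k=1$, and $L\le\epsilon^{-1/2}\le\epsilon^{-(1-1/k)}$ for $k\ge2$. Theorem 2 then gives $\delta^*\le272D$. If $N<4k$, then $D\ge1/4$ and the upper bound is trivial. ∎

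**Proof of Remark 1.** Both ranks are regular. For $U\equiv\beta$ we have $z_\lambda=-\log(1-\beta)\asymp\beta$. For $U$ uniform on $(0,\beta)$, equation (9) holds with $B(p)=p/\beta$, so $z_\lambda\asymp\beta R\lambda/H$. Now apply (8) and Theorems 2 and 3. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 5.** Part 1 is the upper bound of Theorem 4.

For part 2, we use the fact that a $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ [12]. For $v\in\{0,1\}^{\mathcal S}$, the variable $T_xv$ is either constant or Beta with $a+b=n_x$. Thus, for all real $t$,
$$
\mathbb Ee^{t(\bar T_x-T_x)v}\le e^{t^2/(8(n_x+1))}.
$$
The left side is convex in $v$, so the bound extends to all $v\in[0,1]^{\mathcal S}$.

The expected maximum of $N$ centered sub-Gaussian variables with variance proxy $s^2$ is at most $s\sqrt{2\log N}$. For any policy $\pi$, this gives
$$
\mathbb EZ_x\le\sqrt{\frac{\log N}{2(n_x+1)}} .
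$$
Since $Z_x$ is affine in $T_x$, identity (5) at $T=\bar T$ reads
$$
J(\pi,\bar T)-J(\pi)=\sum_xd_x^\pi\,\mathbb EZ_x .
$$
Combine this with $J(\hat\pi)\ge J(\pi)$ and with part 1 applied to $\hat\pi$. ∎
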